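# A cube-root law for counting neurons in the presence of overlapping spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many spikes must be recorded before the number of neurons can be determined? We answer this question for a $d$-dimensional version of the nonparametric mixture model of Li and Loh (2011). Each neuron produces an isolated spike with probability at least $w\le 0.01$, and the spike shapes are at least $\Delta$ noise units apart. Overlapping spikes may have any distribution that gives mass at most $w/4$ to each ball of radius $\Delta/4$. Put $L=\log(1/w)$ and
$$\Lambda=L+(L/\Delta)^2+d^{1/3}(L/\Delta)^{4/3}.$$
We construct an estimator that is correct with probability $0.9$ from $(de^\Lambda)^C$ spikes and as many pure noise values, in time polynomial in the sample size. The noise coordinates are i.i.d. with an unknown law, which must have mean zero, a bounded fourth moment, and a characteristic function no smaller in modulus than the normal one. For normal noise and $d\ge L$, every estimator needs $e^{c\Lambda}$ spikes.

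The cube root persists when overlaps are rare. Consider at most $k$ neurons, $w=1/(2k)$, fixed $\Delta$, normal noise and $k\le d\le k^{O(1)}$. If a proportion $w/4$ of the spikes may overlap, the minimax sample size is $\exp(k^{1/3+o(1)})$. Without overlaps it is at most $\exp(O(\log^3k))$.

## 1. Introduction

An extracellular electrode picks up the action potentials, or spikes, of several neurons at once. One task of spike sorting is to decide how many neurons there are [cf. Lewicki (1998), Brown, Kass and Mitra (2004)]. If every spike came from a single neuron, this would amount to estimating the order of a finite mixture. But neurons that fire almost simultaneously produce *overlapping spikes*, whose distribution is poorly understood.

Li and Loh (2011) therefore modeled the overlaps nonparametrically and learned the noise from the silent region of the recording. They projected the spikes onto one direction and counted the large eigenvalues of a trigonometric moment matrix. Their estimator is strongly consistent when the matrix is large enough. This leaves open how many spikes the problem requires, how the whole waveform should be used, and what the overlaps cost.

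We observe spikes
$$S_i=\Theta_i+\eta_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
and scalar values $Y_1,\dots,Y_n$ from the silent region. The $Y_i$ and the coordinates of the $\eta_i$ are i.i.d. with law $F$. The $\Theta_i$ are independent of them and i.i.d. with law
$$G=\sum_{j=1}^\nu\pi_j\delta_{\mu_j}+G_{\rm ov}.$$
Here $\mu_j$ is the spike shape of neuron $j$, and the nonnegative measure $G_{\rm ov}$ describes the overlapping spikes. The objective is to estimate $\nu\ge1$.

Throughout, $0<w\le0.01$ and $\Delta>0$. Let $\mathcal G=\mathcal G(d,w,\Delta)$ consist of the $G$ for which
$$\pi_j\ge w,\qquad |\mu_j-\mu_l|\ge\Delta\ \ (j\ne l),\qquad \sup_xG_{\rm ov}\{\theta:|\theta-x|\le\Delta/4\}\le w/4. \tag{1}$$
Some condition like the last is needed, since overlap mass $w$ in a tiny ball looks like a neuron. Neither the total overlap mass nor the size of the shapes is otherwise restricted.

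For $B\ge3$, let $\mathcal F_B$ consist of the noise laws with mean zero, fourth moment at most $B$, and characteristic function $\psi$ satisfying
$$|\psi(t)|\ge e^{-t^2/2}\qquad\forall t\in\mathbb R. \tag{2}$$
This fixes the unit of voltage and implies that the variance is at most 1. By Jensen's inequality, (2) holds for every scale mixture of centered normals with variance at most 1. Thus $\mathcal F_9$ contains the normal and standardized $t_5$ laws used in the experiments of Li and Loh.

Let $n^*(\mathcal G,\mathcal F)$ be the least $n$ for which some estimator equals $\nu$ with probability at least $0.9$ for all $G\in\mathcal G$ and $F\in\mathcal F$. Write $\mathcal N=\{N(0,1)\}$ and
$$L=\log(1/w),\qquad \Lambda=\Lambda_d=L+(L/\Delta)^2+d^{1/3}(L/\Delta)^{4/3}.$$
Our main result is that, for $d\ge L$ and every $\Delta>0$,
$$e^{c\Lambda}\le n^*(\mathcal G,\mathcal N)\le n^*(\mathcal G,\mathcal F_B)\le (de^{\Lambda})^C. \tag{3}$$
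The upper bound is attained in time polynomial in $n$. We also show that a cube-root law holds when all overlapping spikes together are rarer than the spikes of any one neuron. For normal noise, $d$ is then replaced by the smaller of $d$ and the bound on the number of neurons.

In the literature on uncontaminated normal mixtures, Regev and Vijayaraghavan (2017) found the separation needed to learn the means from polynomially many observations. Liu and Zhang (2026) and Gassiat and Naulet (2026) obtained minimax results for the order when $\Delta$ is small. The latter treat $\Delta\le k^{-1/2}$, where the cost is exponential in the number $k$ of components.

Contamination of the mixing distribution is also called mean-shift contamination. It has been studied for a single mean by Kotekal and Gao (2025) and Diakonikolas et al. (2025, 2026). There, for normal noise and fixed accuracy, a sample size polynomial in $d$ suffices. Kalavasis et al. (2026) obtain polynomial bounds under a slow Fourier decay condition, which normal noise violates. We know of no earlier matching bounds for the order of a contaminated mixture in growing dimension.

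The closest precedent for (3) is noisy population recovery on $\{0,1\}^d$. Polyanskiy, Suresh and Wu (2017) and De, O'Donnell and Servedio (2017) showed that estimating point masses to accuracy $\delta$ under known bit-flip noise takes $\exp(\Theta(d^{1/3}\log^{2/3}(1/\delta)))$ observations. We borrow their idea of extrapolating a generating function from a short arc on which it is cheap to estimate. Chen et al. (2025) study a continuous analogue in which noisy Fourier coefficients are given in place of samples, and there the exponent is $d^{1/2}$. In our problem the noise law is unknown and may have heavy tails, and the atoms must be located in a continuum.

Section 2 constructs the deconvolution kernels. Section 3 defines the estimator and states the two halves of (3). Section 4 treats rare overlaps, and Section 5 has concluding remarks. Proofs are in the Appendix. The letters $c,C$ denote positive constants that depend at most on $B$ and may change from line to line.

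## 2. Some deconvolution kernels

We wish to estimate the mass that $G$ places near a given point. We start with the functions $e^{-z|\theta-x|^2}$ for complex $z$, which factor over the coordinates.

Let $\hat\psi(\xi)=n^{-1}\sum_le^{i\xi Y_l}$ and $T=\frac14\sqrt{\log n}$. Fix a smooth even function $K$ with $0\le K\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Put $\kappa=600B+1$. For $z\neq 0$ with $\operatorname{Re}(1/(4z))\ge\kappa$, define
$$h_z(x)=(4\pi z)^{-1/2}\int e^{i\xi x-\xi^2/(4z)}\,\frac{K(\xi/T)}{\hat\psi(\xi)}\,d\xi .$$
This is a deconvolution kernel in the sense of Stefanski and Carroll (1990), with a complex bandwidth.

**Lemma 1.** *Let $F\in\mathcal F_B$ and $n\ge C$. There is an event $\Omega$, determined by the $Y_l$ and of probability at least $0.98$, on which the following hold for all such $z$ and all real $x,\theta$:*
$$|h_z(x)|\le e^{C\operatorname{Re}z},\qquad |h_z'(x)|\le C|z|^{-1/2}, \tag{4}$$
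$$|Eh_z(\theta+\eta)-e^{-z\theta^2}|+|Eh_z'(\theta+\eta)+2z\theta e^{-z\theta^2}|\le C|z|^{-1/2}n^{-1/4}. \tag{5}$$
*The expectations are over $\eta\sim F$ only.*

The first bound in (4) has no constant in front, so it can be multiplied over $d$ coordinates. Moreover, $\operatorname{Re}z$ can be as small as a multiple of $(\operatorname{Im}z)^2$. The next lemma builds a bump function using only small values of $\operatorname{Im}z$. Its infinite product is a classical multiplier [cf. Ingham (1934)].

**Lemma 2.** *Let $0<\gamma\le a\le1/2$, $J=\lceil22/a\rceil$ and*
$$s(u)=e^{-\gamma u}\Big(\frac{\sin\sqrt u}{\sqrt u}\Big)^2\prod_{j>J}\Big(\frac{\sin(11u/j^2)}{11u/j^2}\Big)^2,\qquad u\in\mathbb R.$$
*Then $s\ge0$, and*
$$1-u\le s(u)\le\min(1,1/u)\quad(u\ge0),\qquad s(u)\le e^{-u}\quad(u\le0). \tag{6}$$
*Furthermore, $s(u)=\int_{-a}^ae^{-(\gamma+it)u}\hat s(t)\,dt$ with $\int|\hat s|\le e^{C/a}$.*

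Replacing $\Delta$ by $\min(\Delta,\sqrt{dL})$ enlarges $\mathcal G$ and multiplies $\Lambda$ by at most 3. In constructing estimators we therefore assume that $\Delta^2\le dL$. Set
$$M=de^\Lambda,\qquad N=\lceil16L\rceil,\qquad a=\frac{10^{-6}L}{\kappa\Lambda},\qquad r_1=\frac\Delta{80},\qquad r_2=\frac\Delta{10}.$$
For $r\in\{r_1,r_2\}$, let $s_r$ be the function of Lemma 2 with $\gamma=8\kappa Na^2/r^2$. Since $\Lambda\ge(L/\Delta)^2$, we have $\gamma\le a$.

Let $P(s)=\sum_{j=1}^Np_js^j$ be a real polynomial with $\sum|p_j|\le3^N$. For $x\in\mathbb R^d$ and $0\le\rho\le8d$, consider
$$\Phi(\theta)=P\Big(s_r\Big(\frac{|\theta-x|^2-\rho}{r^2}\Big)\Big)=\int e^{z\rho}\prod_{l=1}^de^{-z(\theta_l-x_l)^2}\,\Xi(dz). \tag{7}$$
The complex measure $\Xi$ is obtained from the convolution powers of $\hat s$. It is supported on the points $z=(j\gamma+it)/r^2$ with $1\le j\le N$ and $|t|\le ja$. Define
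$$H_\Phi(y)=\operatorname{Re}\int e^{z\rho}\prod_{l=1}^dh_z(y_l-x_l)\,\Xi(dz).$$
For $g(\theta)=(\theta_l-x_l)\Phi(\theta)$, define $H_g$ in the same way, with $-h_z'/(2z)$ in place of the $l$th factor.

**Theorem 1.** *Let $F\in\mathcal F_B$, let $G$ be any probability law on $\mathbb R^d$, and let $n\ge M^C$. Let $g$ be $\Phi$ or $(\theta_l-x_l)\Phi$, and let $\hat G(g)$ be the average of $H_g(S_i)$ over a fixed set of at least $n/4$ indices. Conditionally on the $Y_l$, on the event $\Omega$,*
$$\Big|\hat G(g)-\int g\,dG\Big|\le M^Cn^{-1/4}$$
*with probability at least $1-2e^{-\sqrt n/8}$.*

## 3. An estimator for $\nu$

Theorem 1 allows us to test whether there is a neuron near a given point, but a grid search would take time exponential in $d$. We instead draw rough starting points from the data. Their errors may be of order $\sqrt d$, yet these errors have small projections on any fixed direction. For this reason one step of the mean shift procedure of Fukunaga and Hostetler (1975), applied to $G$ itself, is enough.

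Put
$$\lambda=N/r_1^2,\qquad\tau=1/(4\sqrt\lambda),\qquad N_1=\lceil64\sqrt{B+3}\,\lambda\rceil,\qquad Q=\lceil\Lambda/(LN_1)\rceil.$$
Split the spikes into three nearly equal parts, one for each step.

*Step 1 (seeds).* Divide the first part into batches, each made of $2Q+1$ groups of $N_1$ spikes. For each batch, let $x^0$ be the coordinatewise median of the group means. Its seeds are all pairs $(x,\rho)$ with
$$x=x^0-b(1,\dots,1),\qquad b\in(\tau/\sqrt d)\mathbb Z\cap[-\tau,\tau],\qquad\rho\in\lambda^{-1}\mathbb Z\cap[0,8d].$$

*Step 2 (shift).* For each seed, take $\Phi$ as in (7) with $r=r_1$ and $P(s)=s^N$. If $\hat G(\Phi)\ge w/8$, form the candidate
$$x+\hat G((\theta-x)\Phi)/\hat G(\Phi).$$

*Step 3 (test).* For each candidate $x$, let $\Phi_x$ be as in (7) with $r=r_2$, $\rho=0$ and
$$P(s)=\sum_{j\ge N/2}\binom Njs^j(1-s)^{N-j}.$$
Retain $x$ if $\hat G(\Phi_x)\ge w/2$. Greedily choose a maximal set of retained points with mutual distances exceeding $\Delta/2$. Let $\hat\nu$ be its size.

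**Theorem 2.** *Let $d\ge1$, $G\in\mathcal G(d,w,\Delta)$, $F\in\mathcal F_B$ and $n\ge(de^\Lambda)^C$. With probability at least $0.9$, we have $\hat\nu=\nu$, and each $\mu_j$ is within $\Delta/5$ of one of the chosen points. The procedure can be implemented with $n^C$ real arithmetic operations and evaluations of elementary functions.*

The exponent cannot be improved beyond a constant factor, even for known normal noise and at most two neurons.

**Theorem 3.** *If $d\ge L$, then $n^*(\mathcal G,\mathcal N)\ge e^{c\Lambda}$. This remains true for the subclass with $\nu\le2$ and $G_{\rm ov}(\mathbb R^d)\le\sqrt w$.*

**Corollary 1.** *For fixed $w$ and $\Delta$, $\log n^*(\mathcal G,\mathcal F_B)\asymp d^{1/3}$ as $d\to\infty$. Along any sequence of parameters with $L\le d\le w^{-O(1)}$, we have $n^*(\mathcal G,\mathcal F_B)=w^{-O(1)}$ if and only if $(dL)^{1/4}=O(\Delta)$.*

Separation of order $d^{1/4}$ is a familiar sufficient condition for distance-based clustering [cf. Arora and Kannan (2005)]. In the regime of Corollary 1, overlapping spikes make it necessary for every method with polynomial sample size.

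## 4. Rare overlapping spikes

In Theorem 3 the overlaps have enough total mass to imitate a neuron. One might expect the difficulty to disappear when they do not. For $0\le\varepsilon\le w/4$, let
$$\mathcal R_\varepsilon=\{G\in\mathcal G(d,w,\Delta):\ \nu\le k,\ G_{\rm ov}(\mathbb R^d)\le\varepsilon\},\qquad m=\min(d,k).$$
The last condition in (1) is now automatic, so the overlaps may lie anywhere.

**Theorem 4.** *For $0\le\varepsilon\le w/4$, we have $n^*(\mathcal R_\varepsilon,\mathcal N)\le(de^{\Lambda_m})^C$.*

For a noise law $F$ with density $f$, put
$$f_1(x)=\tfrac12[f(x-\Delta)+f(x+\Delta)],\qquad \chi^2=\int (f_1-f)^2/f.$$
For normal noise, $\chi^2=\cosh(\Delta^2)-1$. It is also finite for all Student and Laplace laws, whose likelihood ratios under a shift are bounded.

**Theorem 5.** *Let $d\ge2$, $k\ge5$, $w\le1/(2k)$, $0<\varepsilon\le w/4$ and $\chi^2<\infty$. Then*
$$\log n^*(\mathcal R_\varepsilon,\{F\})\ge c\min\Big\{\Big(\frac{m\varepsilon^2}{w^2\chi^2}\Big)^{1/3},\ \Big(\frac{m\varepsilon}w\Big)^{1/2}\Big\}.$$
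*This holds even if every overlapping spike must be an exact sum of the shapes of distinct neurons.*

To confirm that the overlaps cause this growth, we record a benchmark that we have not tried to optimize.

**Proposition 1.** $\log n^*(\mathcal R_0,\mathcal N)\le C\log d+C(L+L^2/\Delta^2)\log(2k)$.

**Corollary 2.** *Fix $\Delta$, and let $k\to\infty$ with $w=1/(2k)$ and $k\le d\le k^{O(1)}$. For normal noise the following hold, with implied constants independent of $k$.*

(a) *If $\varepsilon=w/4$, then $k^{1/3}\lesssim\log n^*\lesssim k^{1/3}\log^{4/3}k$.*

(b) *If $\varepsilon=k^{-3/2+b}$ for a fixed $b\in(0,1/2)$, then $\log n^*\gtrsim k^{2b/3}$.*

(c) *If $\varepsilon=0$, then $\log n^*\lesssim\log^3k$.*

*When $d=k$, part (a) also holds for each $F\in\mathcal F_B$ having a density with $\chi^2<\infty$. Its upper bound is then attained by $\hat\nu$ without knowledge of $F$.*

## 5. Concluding remarks

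In the setting of Corollary 2(a), $n$ spikes guarantee a correct count of only $(\log n)^{3+o(1)}$ neurons. Part (b) shows that overlaps matter even when their proportion is polynomially smaller than the share of the rarest neuron.

The lower bounds also apply if $G_{\rm ov}$ must be absolutely continuous, as in Li and Loh (2011). Convolving $G_{\rm ov}$ with a very narrow normal density preserves (1) and changes the law of a spike arbitrarily little in total variation.

These are worst-case results. The hard instances of Theorem 5 involve rare events in which many neurons fire together. Our estimator needs $w$, $\Delta$, $B$ and the noise unit as inputs, and its constants are too large for direct use on data. The estimator in Theorem 4 uses exhaustive search and normal noise. We have not removed the logarithmic gap in Corollary 2(a), nor found an upper bound matching part (b).

## Appendix

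**Proof of Lemma 1.** Put $B_1=100B$. Let $\Omega$ be the event that
$$n^{-1}\sum_lY_l^4\le B_1,\qquad\sup_{|\xi|\le2T}|\hat\psi(\xi)-\psi(\xi)|\le400T/\sqrt n.$$
The supremum has expectation at most $\int_{-2T}^{2T}E|\hat\psi'-\psi'|\le4T/\sqrt n$. Hence $P(\Omega)\ge0.98$ by Markov's inequality.

Work on $\Omega$, with $n$ large and $|\xi|\le2T$. By (2), $|\psi(\xi)|\ge n^{-1/8}$. It follows that
$$|\hat\psi|\ge|\psi|/2,\qquad|\psi/\hat\psi-1|\le n^{-1/4},\qquad|\hat\psi(\xi)|\ge e^{-B_1\xi^2}. \tag{8}$$
For the last inequality, use $|\hat\psi|^2\ge1-\sqrt{B_1}\xi^2$ when $\xi^2\le1/(2\sqrt{B_1})$, and $|\hat\psi|\ge e^{-\xi^2/2}/2$ otherwise.

Since $\kappa=6B_1+1$, (8) gives
$$|h_z|+|h_z'|\le C|z|^{-1/2}. \tag{9}$$
Also $e^{-z\theta^2}=(4\pi z)^{-1/2}\int e^{i\xi\theta-\xi^2/(4z)}d\xi$. So the left side of (5) is at most
$$C|z|^{-1/2}\int(1+|\xi|)e^{-\kappa\xi^2}\big(n^{-1/4}+1\{|\xi|>T\}\big)d\xi,$$
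which proves (5).

It remains to prove the first bound in (4). Write
$$A(\xi)=e^{-\kappa\xi^2}K(\xi/T)/\hat\psi(\xi)=\int e^{i\xi v}\alpha(v)\,dv.$$
Here $\alpha$ is a Schwartz function, and it is real because $A(-\xi)=\overline{A(\xi)}$. We have $A(0)=1$ and $|A(\xi)|\le e^{-\xi^2}$. We claim that
$$\int(1+v^4)|\alpha(v)|\,dv\le C. \tag{10}$$

Let $\|g\|_W$ be the total variation of the measure with Fourier transform $g$. This norm is submultiplicative, and $\|g\|_W\le C(\|g\|_2+\|g'\|_2)$. On $\Omega$, $\|\hat\psi^{(j)}\|_W\le C$ for $j\le4$. Both $A$ and $A^{(4)}$ are sums of boundedly many products of such derivatives with one function
$$g(\xi)=q(\xi)e^{-\kappa\xi^2}T^{-l}K^{(l)}(\xi/T)\hat\psi(\xi)^{-j},$$
where $q$ is a fixed polynomial of degree at most 4, $l\le4$ and $j\le5$. By (8), $|g|+|g'|\le C(1+|\xi|)^5e^{-\xi^2}$. Thus $\|A\|_W+\|A^{(4)}\|_W\le C$, which is (10).

Consider a boundary point $1/(4z)=\kappa-i/(4y)$ with $0<|y|\le1$. Then $\operatorname{Re}z=4\kappa y^2/(1+16\kappa^2y^2)$. Put $\xi=-2yx$. The Fresnel integral formula and (10) give
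$$|h_z(x)|=(1+16\kappa^2y^2)^{1/4}\Big|\int e^{i\xi v-iyv^2}\alpha(v)\,dv\Big|\le|A(\xi)+iyA''(\xi)|+Cy^2.$$
Let $t=\min(|\xi|,1)$. By (10), the function $\operatorname{Im}(\bar AA'')$ is bounded and Lipschitz. It vanishes at 0 because $\alpha$ is real. Therefore
$$|A+iyA''|^2=|A|^2-2y\operatorname{Im}(\bar AA'')+y^2|A''|^2\le1-t^2/2+C|y|t+Cy^2\le1+Cy^2.$$
Hence $|h_z(x)|\le e^{C\operatorname{Re}z}$ at these points. On the rest of the boundary $\operatorname{Re}z\ge c$, and (9) gives the same bound with a larger $C$.

Finally, $h_z(x)e^{-Cz}$ is analytic in $\zeta=1/(4z)$ on the half-plane $\operatorname{Re}\zeta\ge\kappa$. It is $O(|\zeta|^{1/2})$ there by (9), and at most 1 in modulus on the boundary. The Phragmén–Lindelöf principle completes the proof. ∎

**Proof of Lemma 2.** Nonnegativity and the upper bound for $u\ge0$ are clear. Since $(\sin x/x)^2\ge1-x^2/3$ and $\sum_{j>J}11/j^2\le a/2\le1/4$, we have
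$$s(u)\ge1-u/2-u/3-u^2/48\ge1-u\qquad(0\le u\le1).$$
For $u\le0$, the inequality $(\sinh x/x)^2\le e^{x^2/3}$ gives $s(u)\le e^{5|u|/6}$. This proves (6).

The function $s_0(u)=e^{\gamma u}s(u)$ is entire, of exponential type at most $a$. For real $u$, at least $2\sqrt{|u|}-J-1$ indices $j>J$ satisfy $11|u|/j^2\ge e$. Each contributes a factor at most $e^{-2}$. The first sine factor is at most $e^{2\sqrt{|u|}}$, so
$$|s_0(u)|\le e^{2J+2-2\sqrt{|u|}}. \tag{11}$$
By the Paley–Wiener theorem, the Fourier transform of $s_0$ is supported in $[-a,a]$. By (11), it is bounded by $e^{C/a}$. ∎

**Proof of Theorem 1.** Lemma 2 gives $\|\Xi\|\le3^Ne^{CN/a}\le e^{C\Lambda}$. On the support of $\Xi$,
$$\operatorname{Re}\frac1{4z}=\frac{r^2j\gamma}{4(j^2\gamma^2+t^2)}\ge\frac{r^2\gamma}{8Na^2}=\kappa,$$
so Lemma 1 applies. Using $\Delta^2\le dL$ and $\Lambda^3\ge dL^4/\Delta^4$, we also have
$$\frac c{(d\Lambda)^2}\le\frac\gamma{r^2}\le\operatorname{Re}z\le\frac{N\gamma}{r^2}\le\frac{CL^4}{\Delta^4\Lambda^2}\le\frac{C\Lambda}d.$$
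By (4) and $\rho\le8d$, it follows that $\sup|H_g|\le M^C$.

Given $\Theta=\theta$, the expectation of the product in $H_g$ factors over the coordinates. By (5), each factor is within $M^Cn^{-1/4}$ of its target. The targets have modulus at most 1, except possibly $(\theta_l-x_l)e^{-z(\theta_l-x_l)^2}$, whose modulus is at most $(\operatorname{Re}z)^{-1/2}\le M^C$. For $n\ge M^C$, the bias is therefore at most $M^Cn^{-1/4}$, uniformly in $\theta$. Hoeffding's inequality finishes the proof. ∎

**Proof of Theorem 2.** Fix a neuron with shape $\mu$. Call a seed *good* for $\mu$ if its function $\Phi$ from Step 2 satisfies
$$|x-\mu|^2\le8d,\qquad\int\Phi\,dG\ge\frac w4,\qquad\Big|\frac{\int\theta\,\Phi\,dG}{\int\Phi\,dG}-\mu\Big|\le3r_1. \tag{12}$$
We first show that a batch yields a good seed with probability at least $e^{-C\Lambda}$.

*The error of a seed.* The batch size is $N_1(2Q+1)\le C\Lambda/L$. So with probability at least $e^{-C\Lambda}$, all its spikes have $\Theta_i=\mu$. Condition on this. Then $x^0=\mu+\xi$, where the coordinates $\xi_l$ are i.i.d.

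A mean of $N_1$ noise values has fourth moment at most $(B+3)/N_1^2$. It therefore exceeds $\tau$ in modulus with probability at most
$$p_0=256(B+3)\lambda^2/N_1^2\le1/16.$$
Consequently
$$P(|\xi_l|>\tau)\le\binom{2Q+1}{Q+1}p_0^{Q+1}\le4^{-Q}p_0.$$
Now $d\lambda^2\le C\Lambda^3/L^2$, so $dp_0\le C\Lambda Q^2$. It follows that $dP(|\xi_l|>\tau)\le C\Lambda$. Hence all the $\xi_l$ lie in $[-\tau,\tau]$ with probability at least $e^{-C\Lambda}$.

For every $t$, Markov's inequality applied to the number of large group means shows that $P(|\xi_l|>t)$ is at most twice the corresponding probability for one mean. Thus $E\xi_l^2\le2$.

Now condition also on $\max_l|\xi_l|\le\tau$. The coordinates remain i.i.d., and their second moment does not increase. Round their common mean toward zero to a point $b$ of the grid in Step 1, and put $\zeta=x-\mu$ for this choice of $b$. The $\zeta_l$ are independent, lie in an interval of length $2\tau$, and satisfy
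$$|E\zeta_l|\le\tau/\sqrt d,\qquad E\zeta_l^2\le2.$$
In particular, $P(|\zeta|^2\le8d)\ge3/4$. By Hoeffding's lemma, for every $v\in\mathbb R^d$,
$$Ee^{2\lambda\langle v,\zeta\rangle}\le e^{2\lambda\tau|v|+2\lambda^2\tau^2|v|^2}\le e^{1/2+4\lambda^2\tau^2|v|^2}\le2e^{\lambda|v|^2/4}. \tag{13}$$

*The shift.* Let $\rho=\lambda^{-1}\lfloor\lambda|\zeta|^2\rfloor$. When $|\zeta|^2\le8d$, the pair $(x,\rho)$ is a seed. Write $\Phi(\mu+v)=s_{r_1}(u)^N$, where
$$r_1^2u=|v|^2-2\langle v,\zeta\rangle+(|\zeta|^2-\rho).$$
At $v=0$ we have $0\le u\le1/N$. By (6), $\Phi(\mu)\ge(1-1/N)^N\ge1/4$. As $\Phi\ge0$, this gives $\int\Phi\,dG\ge w/4$.

Next let $t=|v|/r_1\ge2$. If $\langle v,\zeta\rangle\le|v|^2/4$, then $u\ge t^2/2$ and $\Phi(\mu+v)\le(2/t^2)^N$. Otherwise (6) gives
$$\Phi(\mu+v)\le\max(1,e^{-Nu})\le e^{2\lambda\langle v,\zeta\rangle-\lambda|v|^2/2}.$$
By (13),
$$t\,E\Phi(\mu+v)\le t(2/t^2)^N+2te^{-Nt^2/4}\le6\cdot2^{-N}\le w/16.$$
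Integrate against $G$ and apply Markov's inequality. With probability at least $3/4$,
$$\int_{|\theta-\mu|\ge2r_1}|\theta-\mu|\,\Phi\,dG\le r_1w/4.$$
Thus (12) holds with conditional probability at least $1/2$, as required.

The batches are independent and $\nu\le1/w$. So for $n\ge M^C$, every neuron has a good seed with probability at least $0.99$.

*Estimation and counting.* Steps 2 and 3 use at most $nM^C$ averages. Each is taken over spikes independent of the corresponding seed or candidate. By Theorem 1, with probability at least $0.97$ all are accurate to within $M^Cn^{-1/4}$. If $n$ is a large enough power of $M$, a good seed for $\mu$ then produces a candidate within $4r_1=\Delta/20$ of $\mu$.

In Step 3, $0\le\Phi_x\le1$. By (6), $s_{r_2}\ge3/4$ on $[0,1/4]$ and $s_{r_2}\le1/4$ on $[4,\infty)$. Since $e^{-N/8}\le w/100$, Hoeffding's bound for binomial tails gives
$$\Phi_x(\theta)\ge1-\frac w{100}\ \text{ if }|\theta-x|\le\frac\Delta{20},\qquad\Phi_x(\theta)\le\frac w{100}\ \text{ if }|\theta-x|\ge\frac\Delta5. \tag{14}$$
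A candidate within $\Delta/20$ of some $\mu_j$ has $\int\Phi_x\,dG\ge0.99w$ and is retained. By (1), a candidate farther than $\Delta/5$ from every $\mu_j$ has $\int\Phi_x\,dG\le0.26w$ and is rejected. The retained points thus form $\nu$ nonempty groups, with diameters at most $2\Delta/5$ and mutual distances at least $3\Delta/5$. Exactly one point is chosen from each.

*Computation.* There are at most $n^C$ evaluations of functions $H_g$. The integrals defining $h_z$, $h_z'$ and $H_g$ are one-dimensional, over bounded segments. The density of $\Xi$ on each segment is a multiple of the Fourier transform of a power of $s_0$, whose tails are controlled by (11). Integration by parts gives $|h_z(x)|+|h_z'(x)|\le M^C/|x|$, so these functions may be set to zero for $|x|>n^C$. On the remaining ranges, the integrands and their first derivatives are bounded by $n^C$. Riemann sums with $n^C$ terms therefore give accuracy $1/n$, which suffices. ∎

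Both lower bounds use the two-point method with matched moments [cf. Lepski, Nemirovski and Spokoiny (1999)]. Suppose two members of a class have different $\nu$, and the corresponding laws of one spike are at total variation distance $\mathrm{TV}$. The $Y_l$ have the same law under both, so
$$n^*\ge0.8/\mathrm{TV}. \tag{15}$$
Comparing $\delta_\mu$ with $(1-w)\delta_\mu+w\delta_0$, where $|\mu|=\Delta$, gives $n^*\ge0.8/w$ for each class in Theorems 3 and 5.

**Proof of Theorem 3.** Let
$$D=\Big\lfloor\tfrac1{144}\max\{d^{1/3}(L/\Delta)^{4/3},(L/\Delta)^2\}\Big\rfloor.$$
If $D<L/3$, then $\Lambda\le CL$, and $n^*\ge0.8/w$ is enough. Otherwise $D\ge c\Lambda$. Put $t=L/(6D)\le1/2$ and $R=\Delta^2/t^2$. The choice of $D$ ensures that
$$16R^2\le D\max(d,D). \tag{16}$$

By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $D$ satisfies
$$|q(0)|\le\Big(\frac{1+t}{1-t}\Big)^D\sup_{[\Delta^2,R]}|q|\le e^{3tD}\sup_{[\Delta^2,R]}|q|=w^{-1/2}\sup_{[\Delta^2,R]}|q|.$$
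The Hahn–Banach theorem gives a signed measure $\beta$ on $[\Delta^2,R]$ with $\|\beta\|\le w^{-1/2}$ and $\int q\,d\beta=q(0)$ for all such $q$. In particular $\|\beta_+\|-\|\beta_-\|=1$.

Let $U_u$ be the uniform law on the sphere of radius $\sqrt u$ about the origin. With $|\mu|=\Delta$, define
$$G_0=(1-w\|\beta_+\|)\delta_\mu+w\int U_u\,\beta_+(du),$$
$$G_1=(1-w\|\beta_+\|)\delta_\mu+w\delta_0+w\int U_u\,\beta_-(du).$$
These are probability laws. Their overlap parts are the integrals, which have mass at most $\sqrt w$.

A ball of radius $\Delta/4$ meets a sphere of radius at least $\Delta$ in a cap of half-angle at most $\arcsin(1/4)$. Such a cap has relative measure at most $\frac124^{1-d}$. Since $d\ge L\ge\log100$, we have $\frac124^{1-d}\sqrt w\le w/4$. So $G_0,G_1\in\mathcal G$, with $\nu=1$ and $\nu=2$ respectively.

Let $\ell_u$ be the density of $U_u*N(0,I)$ relative to $N(0,I)$. For independent $\theta\sim U_u$ and $\theta'\sim U_{u'}$, the inner product in $L^2(N(0,I))$ is
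$$\langle\ell_u,\ell_{u'}\rangle=Ee^{\langle\theta,\theta'\rangle}=\sum_{l\ge0}c_l(uu')^l,\qquad c_l=\frac1{2^l\,l!\,d(d+2)\cdots(d+2l-2)}.$$
The product $d(d+2)\cdots(d+2l-2)$ is at least $\max(d^l,l!)$. Hence $c_l\le[4/(l\max(d,l))]^l$ for $l\ge1$. By moment matching and (16),
$$\Big\|\ell_0-\int\ell_u\,\beta(du)\Big\|^2=\sum_{l>D}c_l\Big(\int u^l\,d\beta\Big)^2\le w^{-1}\sum_{l>D}4^{-l}\le w^{-1}4^{-D}.$$
Thus $\mathrm{TV}\le\sqrt w\,2^{-D}$, and (15) gives $n^*\ge2^D$. ∎

**Proof of Theorem 4.** We may assume that $k\le1/w$ and $\Delta^2\le mL$. Let $N_0=\lceil160000\,d/(w\Delta^2)\rceil$. Let $\mathcal C$ be the set of averages of all $N_0$-element subsets of the first half of the spikes.

An average of $N_0$ spikes with $\Theta_i=\mu_j$ is farther than $\Delta/40$ from $\mu_j$ with probability at most $w/100$. So for $n\ge(de^{\Lambda_m})^C$, with probability at least $0.98$ every $\mu_j$ has a point $x_j\in\mathcal C$ within $\Delta/40$.

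For each $x\in\mathcal C$ and each $k$-tuple $(y_1,\dots,y_k)$ from $\mathcal C$, fix an $m$-dimensional subspace $V$ containing all the $y_i-x$. In an orthonormal basis of $V$, the projected noise is standard normal. Apply Theorem 1 in dimension $m$ to the second half of the spikes, to estimate the integral of the function in (14) for the projected model, centered at the projection of $x$.

There are at most $n^{N_0(k+1)}$ such estimates. For $n\ge(de^{\Lambda_m})^C$, all are accurate to within $w/10$ with probability at least $0.97$. Retain $x$ if all its estimates are at least $w/2$.

Each $x_j$ is retained, because projection does not increase distances. Now suppose $x$ is farther than $9\Delta/40$ from every $\mu_j$. One of its subspaces contains all the $x_j-x$, so the projection of each $\mu_j-x$ onto it has length at least $\Delta/5$. By (14), the corresponding integral is at most $\varepsilon+w/100\le0.26w$, and $x$ is rejected.

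The retained points form $\nu$ nonempty groups, with diameters at most $0.45\Delta$ and mutual distances at least $0.55\Delta$. Count them as in Step 3. ∎

**Proof of Theorem 5.** We use Markov's polynomial inequality much as Nisan and Szegedy (1994) do in bounding the degree of approximations to the OR function. Put
$$p=\min\{d-1,\lfloor(k-1)/4\rfloor\}\ge m/8,\qquad\delta=\varepsilon/(2w)\le1/8,$$
$$D=\Big\lfloor\min\Big\{\Big(\frac{\delta^2p}{44\chi^2}\Big)^{1/3},\Big(\frac{\delta p}2\Big)^{1/2}\Big\}\Big\rfloor.$$
It is enough to show that $n^*\ge2^{D+1}$. For $D=0$, this follows from $n^*\ge0.8/w$.

Let $D\ge1$ and $R=2D^2/\delta\le p$. Markov's inequality gives $|q'(0)|\le\delta\sup_{[0,R]}|q|$ for polynomials $q$ of degree at most $D$. So there is a signed measure $\beta$ on $[0,R]$ with $\|\beta\|\le\delta$ and $\int q\,d\beta=q'(0)$ for all such $q$.

Let $e_1,\dots,e_d$ be the standard basis and $v=\Delta e_{p+1}$. Both hypotheses will contain the $4p$ neurons with shapes
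$$\pm\Delta e_i,\qquad v\pm\Delta e_i\qquad(1\le i\le p).$$
One will also contain a neuron with shape $v$. These $4p+1\le k$ points are $\Delta$-separated.

Let $W_t$ be the law of $v+\Delta\sum_{i\in I}\pm e_i$, where $I$ is a uniform $t$-element subset of $\{1,\dots,p\}$ and the signs are independent and fair. Then $W_0$ is the point mass at $v$, and $W_1$ is supported on the common neurons. For $t\ge2$, each support point of $W_t$ is a sum of the shapes of $t$ distinct common neurons.

For $0\le u\le p$, let $\bar W_u$ be the mixture of the $W_t$ over $t\sim\mathrm{Bin}(p,u/p)$. Write
$$\Gamma=W_0-W_1+\int\bar W_u\,\beta(du)=\sum_{t=0}^pb_tW_t.$$
The vector $(b_t)$ sums to zero and is within $\delta$ of $(1,-1,0,\dots,0)$ in $\ell^1$. Define $G_\pm$ to be $2w\sum_t(b_t)_\pm W_t$, with the remaining mass spread equally over the $4p$ common neurons.

The remaining mass is the same in both cases and is at least $1-3w\ge4pw$. The overlap mass is at most $2w\delta=\varepsilon$. The law $G_+$ gives mass $2wb_0\ge w$ to $v$, while $G_-$ gives it none. Thus $G_\pm\in\mathcal R_\varepsilon$ have different numbers of neurons, and $G_+-G_-=2w\Gamma$.

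Take the law of $v+\eta$ as reference measure, and put $g=f_1/f-1$. After noise is added, $\bar W_u$ has density
$$\prod_{i=1}^p\Big(1+\frac upg(x_i)\Big)=\sum_{l=0}^p(u/p)^lE_l,$$
where $E_l$ is the $l$th elementary symmetric polynomial in the $g(x_i)$. The $E_l$ are orthogonal, with $\|E_l\|^2=\binom pl\chi^{2l}$. Likewise $W_0$ and $W_1$ have densities $1$ and $1+E_1/p$.

All terms with $l\le D$ therefore cancel in the density corresponding to $\Gamma$. Its squared norm is at most
$$\sum_{l>D}\frac{(R^2\chi^2/p)^l}{l!}\le\sum_{l>D}\Big(\frac{eR^2\chi^2}{pD}\Big)^l\le4^{-D},$$
because $eR^2\chi^2/(pD)\le4e/44<1/4$. Hence $\mathrm{TV}\le w2^{-D}$, and (15) completes the proof. ∎

**Proof of Proposition 1.** We may assume that $k\le1/w$. Let $G,G'\in\mathcal R_0$, where $G$ has more atoms than $G'$. Some atom of $G$ is at least $\Delta/2$ from every atom of $G'$. Translate it to $x_0=0$ and write
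$$G-G'=\sum_ja_j\delta_{x_j}.$$
There are at most $2k$ terms, with $a_0\ge w$, $\sum|a_j|\le2$, and $|x_j|\ge\Delta/2$ for $j\ne0$. Let $\omega$ be the $L^1$ distance between the two spike densities.

We suppress distant atoms by a device of Lovett and Zhang (2015). Let $Z$ be a standard normal vector, $R=2\sqrt{\log(4k)}$, and
$$\mathcal P=\{x:\langle x,x_j\rangle\le R|x_j|\ \forall j\ne0\},\qquad g(\theta)=P(\theta+\sqrt2Z\in\mathcal P).$$
Then $g(0)\ge1/2$ and $g(x_j)\le e^{-(|x_j|-R)_+^2/4}\le4ke^{-|x_j|^2/8}$.

The function $g_1(\theta)=P(\theta+Z\in\mathcal P)$ is entire, with $|g_1(x-i\xi)|\le e^{|\xi|^2/2}$. The function
$$H(x)=e^{|\xi|^2/2+i\langle\xi,x\rangle}g_1(x-i\xi)$$
satisfies $EH(\theta+Z)=e^{i\langle\xi,\theta\rangle}g(\theta)$. It follows that
$$\Big|\sum_ja_jg(x_j)e^{i\langle\xi,x_j\rangle}\Big|\le\omega e^{|\xi|^2}.$$

Put $\Psi(u)=\sum_ja_jg(x_j)e^{-u|x_j|^2}$. Averaging over $\xi\sim N(0,2uI)$ in the span of the $x_j$ gives
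$$|\Psi(u)|\le\omega(1-4u)^{-k}\le2\omega\qquad(0\le u\le1/(8k)).$$
Also $|\Psi|\le8k$ on $\operatorname{Re}u>-1/8$. At $u_0=1+4\log(8/w)/\Delta^2$, we have $\Psi(u_0)\ge w/4$.

The map $z=4u/(1+4u)$ takes this half-plane to the unit disc and $[0,1/(8k)]$ to $[0,\ell]$, where $\ell=1/(2k+1)$. The potential
$$V(z)=\frac1\ell\int_0^\ell\log\Big|\frac{1-tz}{z-t}\Big|\,dt$$
is harmonic in the disc off $[0,\ell]$, vanishes on the circle, and is at most $\log(2e/\ell)$ on $[0,\ell]$. At the image $z_0$ of $u_0$, it is at least $\log(1/z_0)\ge1/(1+4u_0)$. The maximum principle applied to $\log|\Psi/(8k)|$ now yields
$$\log(4/\omega)\le(1+4u_0)\log(2e/\ell)\log(32k/w)\le C(L+L^2/\Delta^2)\log(2k).$$

A mixture of $k$ normals in $\mathbb R^d$ can be estimated to $L^1$ error $t$, with probability $0.9$, from $kd^2t^{-2}\operatorname{polylog}(kd/t)$ observations [Ashtiani et al. (2020)]. Take $t$ to be one third of the lower bound just obtained for $\omega$. Report the order of any member of $\mathcal R_0$ whose density is within $t$ of the estimate. ∎
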